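# Degenerate rank tests for the equality of error distributions in $k$ GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-sample linear rank statistics of GARCH residuals when estimation removes their entire first-order variance. For each error law this happens for one score function, up to affine changes, and for Gaussian errors it is the Klotz score. We first prove an expansion whose remainder is of order $1/N$ for the usual scores, where $N$ is the pooled sample size. We then derive the degenerate limit laws. Under Gaussian errors the Klotz statistic is asymptotically normal at rate $N/\sqrt{\log N}$ instead of $\sqrt N$. For Student errors the corresponding limit is a non-Gaussian Poisson series. The Klotz test has trivial power against smooth $N^{-1/2}$ departures from the Gaussian null, and begins to detect them at distance $(\log N)^{1/4}N^{-1/2}$. Yet if one of two series has Gaussian errors, it is consistent against every other continuous error law with a fourth moment. A rescaled permutation test has the correct asymptotic level in both the regular and the Gaussian case.

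## 1 Introduction

The GARCH models of Engle (1982) and Bollerslev (1986) write a return as the product of a volatility and an unobserved error. Inference on the error law has to use residuals, and their empirical process retains an effect of estimation (Berkes and Horváth (2003)).

For observed samples, the limit theory of linear rank statistics goes back to Chernoff and Savage (1958) and Puri (1964). Chandra and Taniguchi (2003) considered two samples of ARCH residuals. Chandra (2008) considered $k$ samples of GARCH residuals, with the Wilcoxon, van der Waerden, Mood and Klotz scores as examples. Later work includes the rank-based specification tests of Andreou and Werker (2015) and the linearity theorem of Liu and Mukherjee (2019) for bounded scores. These are first-order results.

It is known that substituting an efficient estimator reduces the variance of a statistic (Pierce (1982), Randles (1982)). In Chandra's problem it can remove all of it. Quasi-maximum likelihood (QML) gives each residual sample a mean square of almost exactly one, and under Gaussian errors the Klotz score of a residual is close to its square. First-order theory therefore gives a point mass for one of the four proposed tests, at the null law used in Chandra's simulations. What is the distribution of the statistic then, and what can it detect?

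The aim of this paper is to answer these questions. The remaining fluctuation comes from the tails, where each dyadic block of ranks contributes about the same variance. Isolating it requires a second-order expansion that allows unbounded scores, dependent observations and an estimated vector parameter.

The closest expansions we know concern regression with independent errors; see Jurečková (1973), Jurečková and Sen (1996) and, for Wilcoxon scores with a vector parameter, Omelka (2007). Our normalizing integral (5) also occurs in the deficiencies of rank tests found by Albers, Bickel and van Zwet (1976) and Bickel and van Zwet (1978). There it is a correction to a regular limit. To our knowledge the degenerate limit laws and power results below are new.

Section 2 defines the statistics and Section 3 states their asymptotic properties. Section 4 gives a resampling test and examples. The proofs are in Section 5.

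## 2 Linear rank statistics of $k$ GARCH residual samples

Consider $k\ge2$ independent, strictly stationary, non-anticipative processes
$$
X_{j,t}=\sigma_{j,t}\varepsilon_{j,t},\qquad 
\sigma_{j,t}^2=\omega_{0j}+\sum_{i=1}^{p_j}\alpha_{0j}^iX_{j,t-i}^2+\sum_{i=1}^{q_j}\beta_{0j}^i\sigma_{j,t-i}^2,\tag{1}
$$
observed for $1\le t\le n_j$. The errors of series $j$ are i.i.d. with continuous distribution function $F_j$ and $E\varepsilon_{j,t}^2=1$. The hypothesis is $H_0:F_1=\dots=F_k=F$, with $F$ unspecified. Put $N=\sum n_j$ and assume $\lambda_{jN}=n_j/N\to\lambda_j>0$.

Let $\tilde\sigma_{j,t}^2(\theta_j)$ follow the recursion in (1) with parameter $\theta_j$, started from nonnegative constants or from $\omega_j$. The QML estimator $\hat\theta_j$ minimizes $\sum_t(\log\tilde\sigma_{j,t}^2+X_{j,t}^2/\tilde\sigma_{j,t}^2)$ over $\Theta_j$. The residuals are $\hat\varepsilon_{j,t}=X_{j,t}/\tilde\sigma_{j,t}(\hat\theta_j)$.

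Let $\hat R_{j,t}$ and $R_{j,t}$ be the pooled ranks of the residuals and of the errors, with ties broken in a fixed order. For a score function $J$, define
$$
\hat T_{jN}=\frac1{n_j}\sum_tJ\Big(\frac{\hat R_{j,t}}{N+1}\Big),\qquad 
S_{jN}=n_j(\hat T_{jN}-\bar J_N),\qquad 
\mathcal L_N=\sum_j\frac{S_{jN}^2}{\lambda_{jN}},\tag{2}
$$
where $\bar J_N=N^{-1}\sum_{i=1}^NJ(i/(N+1))$. Write $S_N=(S_{jN})_j$, $\lambda=(\lambda_j)_j$ and $\Lambda=\operatorname{diag}(\lambda)-\lambda\lambda^T$.

If $v_N^{-1/2}S_N\xrightarrow{d}\mathcal N(0,\Lambda)$, then $\mathcal L_N/v_N\xrightarrow{d}\chi^2(k-1)$. Because $\sum_jS_{jN}=0$, there is one degree of freedom fewer than stated in Chandra (2008).

## 3 Asymptotic properties of $S_N$

Let $f=F'$, $\ell(u)=\min(u,1-u)$ and $\psi(u)=F^{-1}(u)f(F^{-1}(u))$.

**Assumption 1.**

- (A.1) $J$ is nonconstant and $C^2$ on $(0,1)$. For some $\rho\in[0,\frac12)$ and every $\eta>0$, $|J^{(i)}|\le K_\eta\ell^{-i-\rho-\eta}$ for $i=1,2$.
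- (A.2) $f$ is positive and continuous on $\mathbb R$, and $C^2$ away from $0$. For every $\eta>0$, $|\psi|/\ell+|\psi'|+|\psi\psi''|\le K_\eta\ell^{-\eta}$ away from $F(0)$.

The four scores named above satisfy (A.1) with $\rho=0$. The Klotz score is $J=(\Phi^{-1})^2$, where $\Phi$ is the standard normal distribution function, with density $\phi$. Condition (A.2) holds for the Student and logistic laws and for $f\propto\exp(-c|x|^\gamma)$, $\gamma>0$.

We also use the conditions of Francq and Zakoïan (2004).

**Assumption 2.** For each $j$:

- (B.1) $p_j\ge1$, and $\theta_{0j}$ is interior to the compact set $\Theta_j\subset(0,\infty)\times[0,\infty)^{p_j+q_j}$.
- (B.2) The top Lyapunov exponent of (1) is negative, and $\sum_i\beta_j^i<1$ on $\Theta_j$.
- (B.3) $E\varepsilon_{j,t}^4<\infty$.
- (B.4) The polynomials $\sum_i\alpha_{0j}^iz^i$ and $1-\sum_i\beta_{0j}^iz^i$ have no common root.

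For $\varepsilon\sim F$, set
$$
b=\frac12\int_0^1J'\psi\,du,\qquad G(x)=J(F(x))-bx^2,\qquad v=\operatorname{Var}G(\varepsilon).\tag{3}
$$

**Theorem 1.** *Under $H_0$ and Assumptions 1 and 2,*
$$
S_{jN}=\sum_{i=1}^k\sum_{t=1}^{n_i}\{I(i=j)-\lambda_{jN}\}\Big\{J\Big(\frac{R_{i,t}}{N+1}\Big)-b\varepsilon_{i,t}^2\Big\}+O_p(1+N^{\rho-1/50}).\tag{4}
$$
*In particular, $N^{-1/2}S_N\xrightarrow{d}\mathcal N(0,v\Lambda)$. Moreover, $v=0$ if and only if $J$ is an affine function of $(F^{-1})^2$.*

The new part of this theorem is the remainder. It is $O_p(1)$ for all four scores, whereas first-order theory gives $o_p(N^{1/2})$.

For the degenerate case, put $g_0(u)=u|J'(u)|$, $g_1(u)=u|J'(1-u)|$ and
$$
V_N=\int_{1/N}^{1-1/N}u(1-u)J'(u)^2\,du.\tag{5}
$$

**Theorem 2.** *Let the conditions of Theorem 1 hold with $J=(F^{-1})^2$.*

*(i) Suppose that $\rho=0$ and that $g_0,g_1$ vary slowly at zero. If $V_N\to\infty$, then*
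$$V_N^{-1/2}S_N\xrightarrow{d}\mathcal N(0,\Lambda).$$
*If $V_N$ is bounded, then $S_N=O_p(1)$.*

*(ii) Suppose that $\rho>0$ and that $u^\rho g_s(u)\to\rho a_s<\infty$ as $u\to0$, with $a_0+a_1>0$. Then*
$$
N^{-\rho}S_N\xrightarrow{d}\sum_{s=0}^1a_s\sum_{i\ge1}(i^{-\rho}-\Gamma_{s,i}^{-\rho})(Y_{s,i}-\lambda).
$$
*Here $(\Gamma_{s,i})_i$, $s=0,1$, are the arrival times of two unit-rate Poisson processes, and $Y_{s,i}$ is the $j$th coordinate vector with probability $\lambda_j$. The two processes and all the $Y_{s,i}$ are independent.*

Neither limit involves the GARCH parameters. The second is not Gaussian, since the terms $\Gamma_{s,1}^{-\rho}$ make its moment of order $1/\rho$ infinite. We do not identify a limit when $V_N$ is bounded.

For the Klotz score, $v=0$ exactly when $F=\Phi$. To describe the power near this point, consider
$$
F_j=\Phi+\delta_Nh_j(\Phi),\qquad \delta_N\ge0,\qquad \frac{N\delta_N^2}{\sqrt{\log N}}\to\tau\in[0,\infty).\tag{6}
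$$
Each $h_j$ is $C^1$ with compact support in $(0,1)$ and satisfies $\int(\Phi^{-1})^2dh_j=0$, which preserves the second moment. Put $\bar h=\sum\lambda_jh_j$.

**Theorem 3.** *Let $J=(\Phi^{-1})^2$.*

*(i) Suppose that Assumption 2 holds for Gaussian errors. Under (6),*
$$
\frac{S_N}{\sqrt{\log N}}\xrightarrow{d}\mathcal N\big(\tau(\lambda_j\mu_j)_j,\ 8\Lambda\big),\qquad \mu_j=\int_0^1J'\bar h\,d(h_j-\bar h).
$$
*In particular, when all errors are Gaussian,*
$$
\frac{N}{8\log N}\sum_{j=1}^kn_j(\hat T_{jN}-\bar J_N)^2\xrightarrow{d}\chi^2(k-1).
$$

*(ii) Suppose that Assumption 2 holds for fixed continuous laws with $F_1=\Phi$, and let $H=\sum\lambda_jF_j$. Then*
$$\hat T_{1N}-\bar J_N\xrightarrow{p}\int J(H)\,d\Phi-1\ \ge0,$$
*with equality only if $H=\Phi$.*

**Remark 1.** If $\delta_N=O(N^{-1/2})$, then $\tau=0$ and the limiting power equals the level. In general the noncentrality parameter is $\tau^2\sum\lambda_j\mu_j^2/8$, which is quartic in the perturbation. If only $h_1$ is nonzero, integration by parts gives
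$$\mu_1=-\tfrac12\lambda_1(1-\lambda_1)\int_0^1J''h_1^2\,du<0,$$
because $J''(\Phi(x))=2(1+x^2)/\phi(x)^2$. So at distance $(\log N)^{1/4}N^{-1/2}$ this single linear rank statistic has nontrivial power in every direction $h_1$. Part (ii) is the analogue for fixed alternatives.

## 4 Resampling and examples

The null scale of the Klotz statistic changes at $\Phi$. The classical critical values for $\mathcal L_N$ are of order $N$, so they give limiting size zero under Gaussian errors. Critical values suited to Gaussian errors are of order $\log N$, so they give limiting size one under every other null law covered by Theorem 1.

The following procedure avoids this choice. It is in the spirit of the studentized permutation tests of Janssen (1997) and Chung and Romano (2013).

1. Split the pooled residuals uniformly at random into groups of sizes $n_1,\dots,n_k$.
2. Divide group $j$ by its root mean square $s_j$. Rank again and compute $\mathcal L_N^*$ from (2).
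3. Repeat independently $B$ times, and put $\hat p=(1+\#\{i:\mathcal L^*_{N,i}\ge\mathcal L_N\})/(B+1)$.

**Theorem 4.** *Fix $B$. Assume the conditions of Theorem 1 with $v>0$, or those of Theorem 2(i) with $V_N\to\infty$. Then $\hat p$ is asymptotically uniform on $\{1/(B+1),\dots,1\}$. For the Klotz score this covers every null law satisfying Assumptions 1 and 2. In the setting of Theorem 3(ii) with $H\ne\Phi$, we have $\hat p\xrightarrow{p}1/(B+1)$.*

Table 1 applies Theorem 2 to some standardized laws. For $f\propto\exp(-c|x|^\gamma)$, it uses $g_s(u)\sim(2/\gamma)c^{-2/\gamma}(\log(1/u))^{2/\gamma-1}$.

*Table 1. The degenerate score $J=(F^{-1})^2$.*

| Error law | Order of $S_N$ | Limit |
|---|---|---|
| Student, $\nu>4$ | $N^{2/\nu}$ | Poisson series |
| Laplace, logistic | $(\log N)^{3/2}$ | normal |
| Gaussian | $(\log N)^{1/2}$ | normal |
| $0<\gamma<4$ | $(\log N)^{2/\gamma-1/2}$ | normal |
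| $\gamma=4$ | $(\log\log N)^{1/2}$ | normal |
| $\gamma>4$ | $O_p(1)$ | not identified |

## 5 Proofs and auxiliary lemmas

The main step, Lemma 5, shows that estimation hardly changes the difference between a rank statistic and its linear approximation.

We work either under $H_0$, with $\delta_N=0$, or under (6), with $F=\Phi$. Write $\varepsilon_{j,t}=F_j^{-1}(U_{j,t})$, with i.i.d. uniform variables $U_{j,t}$ that do not depend on $N$. We usually drop $j$. After Lemma 1, sums over $t$ run over all $N$ observations, while conditions such as $t>t_0$ refer to time.

The vector $\theta$ collects all parameters, and $\sigma_t(\theta)$ is the stationary version of $\tilde\sigma_t(\theta)$. The constant $K$ and the arbitrarily small $\eta>0$ may change from line to line. An event is *overwhelming* if it fails with probability $O(N^{-a})$ for every $a$.

**Lemma 1.** *There are a ball $\mathcal V$ about $\theta_0$, a number $r\in(0,1)$, a finite random variable $M$, and stationary predictable sequences $W_t$ with all moments, none depending on $N$, such that*
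$$
\begin{gathered}
\sup_\Theta|\tilde\sigma_t^2-\sigma_t^2|+\sup_{\mathcal V}\|\partial\tilde\sigma_t^2-\partial\sigma_t^2\|\le Mr^t,\\
\sup_{\mathcal V}(\|\partial\log\sigma_t\|+\|\partial^2\log\sigma_t\|)\le W_t .
\end{gathered}\tag{7}
$$
*Moreover, $\hat\theta-\theta_0=O_p(N^{-1/2})$ and $\sum_t\hat\varepsilon_{j,t}^2=n_j+O_p(1)$.*

**Proof.** Fix a series and let $l_t=\log\sigma_t^2+X_t^2/\sigma_t^2$. For a fixed error law, all claims but the last are in Francq and Zakoïan (2004, Theorems 2.1 and 2.2 and their proofs). They also show that $El_t$ has its unique minimum at $\theta_0$, that $E\partial^2l_t(\theta_0)$ is positive definite, and that $\sup_{\mathcal V}\|\partial^2l_t\|$ is integrable. Their bounds use pathwise majorants that increase with $\varepsilon_t^2$ and the past squared observations, and need only a fractional moment of $X_t$.

Under (6), put $Z_t=\Phi^{-1}(U_t)$, so that $|\varepsilon_t-Z_t|\le K\delta_N$. By (B.2), the nonnegative companion matrices of the Gaussian model satisfy $E\|\Delta_n\cdots\Delta_1\|^s<1$ for some $n$ and $s\in(0,1)$. This persists when $Z_t^2$ is replaced by $(|Z_t|+a)^2$ with $a>0$ small. The series defining the stationary solution then shows that, for large $N$, $X_t^2$ is dominated by a fixed stationary sequence with a fractional moment. It also shows that $X_t$ converges almost surely to its Gaussian counterpart. This gives (7) and permits dominated convergence.

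Let $l_t^{a}=\log\sigma_t^2+\min(X_t^2/\sigma_t^2,a)$. By dominated convergence and the uniform ergodic theorem, the averages of $l_t^a$ on $\Theta$, of $\partial^2l_t$ on $\mathcal V$, and of $l_t(\theta_0)$ converge uniformly in probability to their Gaussian expectations. The continuous functions $El_t^a$ increase to $El_t$ as $a\to\infty$. By compactness, one of them exceeds $El_t(\theta_0)$ everywhere outside a given neighbourhood of $\theta_0$. By (7), initial values change $\sum l_t$ and $\sum\partial l_t$ by $O_p(1)$. Hence $\hat\theta$ is consistent. Since $\sum\partial l_t(\theta_0)$ is a martingale with variance $O(N)$, Taylor's formula gives the rate.

Finally, $\sigma_t^2(\theta)$ is linear in $(\omega,\alpha)$. By (7), the derivative of $\log\tilde\sigma_t^2$ in the direction $(\omega,\alpha,0)$ is therefore $1+O(Mr^t)$. The likelihood equation in this direction reads $\sum_t(\hat\varepsilon_t^2-1)(1+O(Mr^t))=0$. The last claim follows because $\sum r^t(1+X_t^2)=O_p(1)$. ∎

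We record three consequences of the assumptions. First, $u(d)=F(e^dF^{-1}(u))$ solves $u'(d)=\psi(u(d))$. By (A.2), $\ell(u(d))^{1/16}$ is Lipschitz in $d$, uniformly in $u$. Hence, for $|d|\le\ell(u)^{1/8}$,
$$
\ell(u(d))\asymp\ell(u),\qquad |u(d)-u-d\psi(u)|\le Kd^2\ell(u)^{1-\eta}.\tag{8}
$$

Second, take any $\check\theta=\theta_0+O_p(N^{-1/2})$ and write $X_t/\tilde\sigma_t(\check\theta)=\varepsilon_te^{-d_t}$. With $z_t=\partial\log\sigma_t(\theta_0)$, (7) gives, uniformly in $t$,
$$
d_t=(\check\theta-\theta_0)^Tz_t+O_p(1)(r^t+W_t/N),\qquad \max_tW_t=o_p(N^\eta).\tag{9}
$$

Third, $F(\varepsilon_t)=U_t+O(\delta_N\ell(U_t))$. So for a large fixed $t_0$ and all large $N$, with probability arbitrarily close to one,
$$
\ell(U_t)\ge t^{-2}\quad\text{and}\quad|d_t|\le\ell(F(\varepsilon_t))^{1/8}\qquad(t>t_0).\tag{10}
$$

From now on, $c_t$ are nonrandom weights with $|c_t|\le1$.

**Lemma 2.** *If $g(x)$ is $G(x)$ or $\log|xf(x)|$, then*
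$$\sum_t c_t\{g(\varepsilon_te^{-d_t})-g(\varepsilon_t)\}=O_p(1+N^{1/2}\delta_N).$$

**Proof.** Let a dot denote $x\,d/dx$, and let $u=F(x)$. Then $\dot g$ is $J'(u)\psi(u)-2bx^2$ or $\psi'(u)$. Both have mean zero under $F$, and $|\dot g|+|\ddot g|\le K(\ell(u)^{-\rho-\eta}+x^2)$, which is square integrable.

The terms with $t\le t_0$ are $O_p(1)$. By (8)–(10), the others sum to
$$
-(\check\theta-\theta_0)^T\sum c_tz_t\dot g(\varepsilon_t)+O_p(1)\sum\Big(r^t+\frac{(1+W_t)^2}N\Big)\big(\ell(U_t)^{-\rho-\eta}+\varepsilon_t^2\big).
$$
The first sum is a martingale with variance $O(N)$ plus a compensator of order $O_p(N\delta_N)$. The second has bounded mean. ∎

Now assume also that $\sum c_t=0$. Put $\kappa=N^{-1/20}$ and choose a grid
$$N^{-4/5}=u_0<\dots<u_m=1-u_0,\qquad u_i-u_{i-1}\asymp\kappa\ell(u_i).$$
Then $m=O(\kappa^{-1}\log N)$. For $y\in(0,1)^N$ with ranks $R_t(y)$, define
$$
D(y)=\sum_tc_t\Big\{J\Big(\frac{R_t(y)}{N+1}\Big)-J(y_t)\Big\}.
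$$
Let $D^\circ(y)$ be the part of this sum with $u_0<y_t\le u_m$. Define also
$$
A_y(u)=\sum_t\{I(y_t\le u)-u\},\qquad C_y(u)=\sum_tc_tI(y_t\le u),
$$
$$
Q(A,C)=\frac1N\sum_{i=1}^mJ'(u_{i-1})A(u_{i-1})\{C(u_i)-C(u_{i-1})\}.
$$

**Lemma 3.** *There is a set $\mathcal E_N\subset(0,1)^N$, overwhelming for Lebesgue measure, such that*
$$|D^\circ(y')-Q(A_{y'},C_{y'})|\le N^{\rho-1/50}$$
*whenever $y'\in(0,1)^N$ is within $N^{-4}$ of a point of $\mathcal E_N$ in the maximum norm.*

**Proof.** Let $y$ be uniform on $(0,1)^N$. Call a coordinate *crowded* if it lies within $2N^{-4}$ of another coordinate or of a grid point. The following events are overwhelming.

(a) Every interval in $(0,1)$, of length $L$ say, contains $NL+O(N^\eta(1+\sqrt{NL}))$ coordinates.

(b) At most $N^\eta$ coordinates are crowded.

For (a), use Bernstein's inequality and a union bound over endpoints in $N^{-1}\mathbb Z$. For (b), reveal the coordinates in turn. Each has conditional probability $O(N^{-3})$ of falling within $2N^{-4}$ of an earlier coordinate or a grid point. Those that do make up at least a third of the crowded ones.

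Let $y_t^-$ be the left end of the cell containing $y_t$. Then $D^\circ-Q=\sum c_te_t$, summed over $u_0<y_t\le u_m$, where
$$e_t=J(R_t/(N+1))-J(y_t)-N^{-1}J'(y_t^-)A_y(y_t^-).$$
Write $\ell=\ell(y_t)$. Event (a) gives
$$
\frac{R_t}{N+1}-y_t=\frac{A_y(y_t)+O(N^\eta)}N,\qquad |A_y(y_t)|\le N^\eta\sqrt{N\ell},
$$
and $|A_y(y_t)-A_y(y_t^-)|\le N^\eta\sqrt{N\kappa\ell}$. Since $N\kappa\ell\ge N^{3/20}$, Taylor's formula and (A.1) yield
$$
|e_t|\le N^{\rho+\eta}\Big(\frac1{N\ell}+\sqrt{\frac{\kappa}{N\ell}}+\frac{\kappa}{\sqrt{N\ell}}\Big)\le 3N^{\rho+\eta}\sqrt{\frac\kappa{N\ell}}.\tag{11}
$$
Cell $i$ contains $O(N\kappa\ell(u_i))$ coordinates, so $\sum e_t^2\le N^{2\rho+\eta}\kappa$.

Given the order statistics, the weights are attached to the values $e_t$ by a uniform permutation. They are centred and negatively associated (Joag-Dev and Proschan (1983)). Hoeffding's inequality therefore applies separately to the terms with $e_t>0$ and with $e_t<0$. Thus a third event is overwhelming:

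(c) $|\sum c_te_t|\le N^{\rho+\eta}\kappa^{1/2}$.

Let $\mathcal E_N$ be the intersection of (a)–(c), and move $y\in\mathcal E_N$ to $y'$. Property (a), and hence (11), still holds. The crowded coordinates contribute at most $N^{\rho+\eta}\kappa^{1/2}$ to either sum. Every other coordinate keeps its rank and its cell, and $J(y_t)$ changes by $O(N^{-2})$. Also $\sum_i|A_{y'}(u_i)-A_y(u_i)|\le N^\eta$, which changes the sum by at most $N^{\rho+\eta}\kappa$. As $\kappa^{1/2}=N^{-1/40}$, the lemma follows. ∎

Put $\hat U_t=F(\hat\varepsilon_t)$. The next proof adapts Le Cam's discretization device, used for residuals by Kreiss (1987) and Andreou and Werker (2012). Our mesh is fine enough that the estimator itself need not be changed.

**Lemma 4.** *For $y=U$ and for $y=\hat U$, $D^\circ(y)=Q(A_y,C_y)+O_p(N^{\rho-1/50})$.*

**Proof.** The case $y=U$ is Lemma 3. Let $U_t(\theta)=F(X_t/\tilde\sigma_t(\theta))$, $f_j=F_j'$ and
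$$
L(\theta)=\prod_t\frac{f(X_t/\tilde\sigma_t(\theta))/\tilde\sigma_t(\theta)}{f_j(\varepsilon_t)/\sigma_t(\theta_0)}.
$$
Given the past up to time $0$, this is the likelihood ratio of a law under which the $U_t(\theta)$ are i.i.d. uniform. So for fixed $\theta$, $E[L(\theta)I(U(\theta)\notin\mathcal E_N)]$ equals the Lebesgue measure of $\mathcal E_N^c$.

Let $\check\theta$ be the point nearest to $\hat\theta$ in a lattice of mesh $N^{-6}$ in $\mathcal V$. The lattice has polynomially many points, so
$$P\big(U(\check\theta)\notin\mathcal E_N,\ L(\check\theta)\ge1/N\big)\le N^K\operatorname{Leb}(\mathcal E_N^c)\to0.$$
With $g(x)=\log|xf(x)|$, we have
$$\log L(\check\theta)=\sum\{g(\varepsilon_te^{-d_t})-g(\varepsilon_t)\}-\sum\log\{1+\delta_Nh_j'(F(\varepsilon_t))\}.$$
The second sum has mean and variance $O(N\delta_N^2)$. By Lemma 2, $\log L(\check\theta)=O_p(1+N\delta_N^2)=o_p(\log N)$. Thus $P(U(\check\theta)\in\mathcal E_N)\to1$.

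Finally, $\psi$ is bounded, so (7) gives
$$\max_t|\hat U_t-U_t(\check\theta)|\le KN^{-6}(1+M)\max_t(1+W_t)=o_p(N^{-4}).$$
Lemma 3 now applies to $\hat U$. ∎

**Lemma 5.** *With $h^c=N^{-1}\sum_{j,t}c_{j,t}h_j$,*
$$
D(\hat U)=D(U)+N\delta_N^2\Big\{\int_0^1J'\bar h\,dh^c+o(1)\Big\}+O_p\big(1+N^{1/2}\delta_N+N^{\rho-1/50}\big).
$$

**Proof.** Take $\check\theta=\hat\theta$ in (9).

*The extreme observations.* By (8)–(10), the observations with $t\le\log^2N$ have both $\ell(U_t)$ and $\ell(\hat U_t)$ above $2u_0$, with probability tending to one. The others satisfy $|\hat U_t-U_t|\le N^{\eta-1/2}\ell(U_t)$.

Points with $\ell(U_t)\le2u_0$ thus move by at most $\Delta=2u_0N^{\eta-1/2}$. The probability that two of them are within $2\Delta$, or that one is within $\Delta$ of $u_0$ or $u_m$, is $O(N^2u_0\Delta)=O(N^{\eta-1/10})$. So, with probability tending to one, $U$ and $\hat U$ have the same indices outside $(u_0,u_m]$, with the same ranks. The corresponding parts of $D$ differ by at most
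$$
N^{\eta-1/2}\sum_t\ell(U_t)^{-\rho}I(\ell(U_t)\le u_0)=O_p(N^{\rho+\eta-3/10}).
$$
By Lemma 4, it remains to compare the two values of $Q$.

*The counts.* Let $w_t\in[0,1]$ be nonrandom. We claim that, uniformly over grid points $u$,
$$
\begin{aligned}
\sum w_t\{I(\hat U_t\le u)-I(U_t\le u)\}={}&\psi(u)(\hat\theta-\theta_0)^T\sum w_tz_t+\delta_N\sum w_th_j(u)\\
&+O_p(N^{\eta-1/10})\sqrt{N\ell(u)}.
\end{aligned}\tag{12}
$$
The times $t\le\log^2N$ contribute $O_p(N^\eta)$, which is allowed because $\sqrt{N\ell(u)}\ge N^{1/10}$.

For the other times, $\hat U_t\le u$ means $U_t\le F_j(e^{d_t}F^{-1}(u))$. Round $\hat\theta-\theta_0$ to a point $\zeta$ of the lattice of mesh $1/N$. By (8) and (9), with probability tending to one, $\|\zeta\|\le N^{\eta-1/2}$ and all these thresholds lie between $u+\tau_t^-$ and $u+\tau_t^+$, where
$$
\tau_t^\pm=\psi(u)\zeta^Tz_tI(\|z_t\|\le N^\eta)+\delta_Nh_j(u)\pm N^{-3/4}\ell(u).
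$$
For fixed $\zeta$ and $u$, the variables $I(U_t\le u+\tau_t^\pm)-I(U_t\le u)-\tau_t^\pm$ are bounded martingale differences. Their conditional variances are at most $N^{\eta-1/2}\ell(u)$. By Bernstein's inequality for martingales (Freedman (1975)), their weighted sum is $O(N^\eta(1+N^{1/4}\ell(u)^{1/2}))$ with overwhelming probability. A union bound over $\zeta$ and $u$ proves (12).

*The bilinear form.* Let $\|A\|_*=\max_i|A(u_i)|/\sqrt{N\ell(u_i)}$. Apply (12) with $w_t=1$ and with the positive and negative parts of $c_t$. Up to errors of norm $O_p(N^{\eta-1/10})$,
$$
A_{\hat U}=A_U+\sqrt N\xi\psi+N\delta_N\sum_j\lambda_{jN}h_j,\qquad 
C_{\hat U}=C_U+\sqrt N\xi'\psi+N\delta_Nh^c,
$$
where $\xi,\xi'$ are $O_p(1)$ scalars. Every displayed term has norm $O_p(N^\eta)$; for $A_U$ and $C_U$ this is Bernstein's inequality. By (A.1),
$$|Q(A,C)|\le KmN^{\rho+\eta}\|A\|_*\|C\|_*,$$
so the errors contribute $O_p(N^{\rho+\eta-1/20})$.

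Now let $g,\tilde g\in\{\psi,h_1,\dots,h_k\}$. The variable $Q(\sqrt Ng,C_U)$ is a sum of independent terms, and it has mean zero because $\sum c_t=0$. Its variance is at most $K\int\ell^{-2\rho-\eta}<\infty$. Since $E|A_U(u)|\le\sqrt{N\ell(u)}$, we also have
$$E|Q(A_U,\sqrt Ng)|\le K\int\ell^{-1/2-\rho-\eta}<\infty.$$
Finally, $Q(\sqrt Ng,\sqrt N\tilde g)\to\int J'g\,d\tilde g$ by dominated convergence. Expanding $Q(A_{\hat U},C_{\hat U})$ bilinearly completes the proof. ∎

**Proof of Theorem 1.** Take $c_{i,t}=I(i=j)-\lambda_{jN}$. Then
$$S_{jN}=D(\hat U)+\sum c_tG(\hat\varepsilon_t)+b\sum c_t\hat\varepsilon_t^2 .$$
Lemmas 5, 2 and 1, applied to the three terms in turn, give (4).

Let $\pi_i=i/(N+1)$, $e_i=J(\pi_i)-J(U_{(i)})$ and $x_i=e_i+G(F^{-1}(U_{(i)}))$. Let the coordinate vector $Y_i$ mark the series containing $U_{(i)}$, and put $\lambda_N=(\lambda_{jN})_j$. The vector of main terms in (4) is $\sum_ix_i(Y_i-\lambda_N)$.

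The $Y_i$ form a uniform arrangement, independent of the order statistics. By the permutation central limit theorem (Hájek (1961)), this vector divided by $v_N^{1/2}$ is conditionally asymptotically $\mathcal N(0,\Lambda)$ whenever
$$
v_N^{-1}\sum(x_i-\bar x)^2\xrightarrow{p}1,\qquad v_N^{-1}\max(x_i-\bar x)^2\xrightarrow{p}0.\tag{13}
$$

Uniform order statistics satisfy $\max_i\ell(\pi_i)/\ell(U_{(i)})=O_p(1)$. Thus, uniformly in $i$,
$$
|e_i|\le O_p(1)\,\ell(\pi_i)^{-1-\rho-\eta}|U_{(i)}-\pi_i|,\qquad E(U_{(i)}-\pi_i)^2\le\ell(\pi_i)/N.\tag{14}
$$
Hence $\sum e_i^2=O_p(N^{2\rho+\eta})=o_p(N)$. If $v>0$, then (13) holds with $v_N=Nv$. If $v=0$, then $G$ is constant and the conditional variance is $o_p(N)$.

If $G$ is constant, $J$ is affine in $(F^{-1})^2$. Conversely, if $J=a+a'(F^{-1})^2$, then $J'\psi=2a'(F^{-1})^2$. So $b=a'$ and $G=a$. ∎

**Proof of Theorem 2.** Here $G=0$ and $x_i=e_i$.

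(i) The sum $\sum e_i^2$ is a weighted quadratic functional of the quantile process, of the kind studied by del Barrio, Giné and Utzet (2005). We need only a law of large numbers, which we prove directly.

Suppose that $V_N\to\infty$. Karamata's theorem gives $g_s(u)^2=o(\int_u^{1/2}g_s(y)^2\,dy/y)$ as $u\to0$. Together with the uniform convergence theorem for slowly varying functions, this yields
$$
\gamma_N:=\max_{s}\max_{i\le N/2}g_s(\pi_i)^2=o(V_N),\qquad \sum_{s=0}^1\sum_{i\le N/2}\frac{g_s(\pi_i)^2}i\sim V_N .
$$

Consider $i\le N/2$; the upper half is treated in the same way. Write $U_{(i)}=\Gamma_i/\Gamma_{N+1}$, with Poisson arrival times $\Gamma_i$, and put $\tilde e_i=g_0(\pi_i)(U_{(i)}/\pi_i-1)$. Near zero, $J'(u)=-g_0(u)/u$. By the strong law and slow variation, we can choose $i_0$ large and $a$ small so that $|e_i/\tilde e_i|$ is uniformly as close to one as desired for $i_0<i\le aN$, with probability as close to one as desired.

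For both $e_i^2$ and $\tilde e_i^2$, the terms with $i\le i_0$ sum to $O_p(\gamma_N)$. By (14), those with $i>aN$ sum to $O_p(1)$. The same decomposition gives $\max e_i^2=O_p(1+\gamma_N)$.

With $\xi_i=\Gamma_i/i-1$, we have
$$\tilde e_i=g_0(\pi_i)\{\xi_i+(1+\xi_i)O_p(N^{-1/2})\}.$$
The second part has sum of squares $O_p(1)$. Next, $E\xi_i^2=1/i$, and for $i\le l$,
$$\operatorname{Cov}(\xi_i^2,\xi_l^2)=\frac{2i^2+6i}{i^2l^2}\le\frac8{l^2}.$$
So $\sum g_0(\pi_i)^2\xi_i^2$ has mean $\sum g_0(\pi_i)^2/i$ and variance $O(\gamma_NV_N)=o(V_N^2)$. Adding the two halves gives $\sum e_i^2/V_N\xrightarrow{p}1$.

Finally, (A.1) gives $\bar J_N-\int J=O(N^{\rho+\eta-1})$, so $N\bar e^2=O_p(1)$. This proves (13) with $v_N=V_N$. If $V_N$ is bounded, the same estimates give $\sum e_i^2=O_p(1)$, and hence $S_N=O_p(1)$.

(ii) Now (14) holds with $\eta=0$. Therefore $N^{-2\rho}\sum_{i_0<i\le N-i_0}e_i^2$ is bounded by a tight factor, free of $i_0$, times a variable of mean $O(i_0^{-2\rho})$. By the conditional Chebyshev inequality, these indices are negligible in $N^{-\rho}S_N$ as $i_0\to\infty$.

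For fixed $i_0$, the variables $NU_{(i)}$ and $N(1-U_{(N+1-i)})$, $i\le i_0$, converge jointly with their labels to $(\Gamma_{s,i},Y_{s,i})$. Also $u^\rho J(u)\to a_0$ and $u^\rho J(1-u)\to a_1$. This gives the partial sums of the stated series. The series converges almost surely, since its terms are conditionally independent and centred, and $\sum_i(i^{-\rho}-\Gamma_{s,i}^{-\rho})^2<\infty$ almost surely. ∎

**Proof of Theorem 3.** (i) We have $J'(\Phi(x))=2x/\phi(x)$. Mills' ratio gives $g_s(u)\to2$, so $V_N\sim8\log N$.

Take the weights from the proof of Theorem 1. Since $J(\hat U_t)=\hat\varepsilon_t^2$, Lemma 1 gives $S_{jN}=D(\hat U)+O_p(1)$. For these weights $h^c\to\lambda_j(h_j-\bar h)$. Lemma 5 therefore gives
$$S_{jN}=D(U)+\tau\lambda_j\mu_j\sqrt{\log N}+o_p(\sqrt{\log N}).$$
The joint limit of the terms $D(U)$ was found in the proof of Theorem 2(i).

(ii) Lemma 1 and (9) hold for any fixed laws satisfying Assumption 2. Hence $\max_{t>\log^2N}|d_t|\xrightarrow{p}0$, and the empirical distribution function of each residual sample converges uniformly to $F_j$ in probability.

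With $J$ replaced by the bounded continuous score $\min(J,a)$, the statistic $\hat T_{1N}$ therefore tends to $\int\min(J(H),a)\,d\Phi$. The truncation error is at most $n_1^{-1}\sum_i(J(\pi_i)-a)^+$, whose limit vanishes as $a\to\infty$. Thus $\hat T_{1N}\xrightarrow{p}\int J(H)\,d\Phi$, while $\bar J_N\to1$.

We finish with a convexity argument, akin to the one Gastwirth and Wolff (1968) used for the Chernoff–Savage inequality. Since $J''>0$,
$$
\int J(H)\,d\Phi-1\ge\int J'(\Phi)(H-\Phi)\,d\Phi=\int2x(H-\Phi)\,dx=-\int x^2\,d(H-\Phi)=0.
$$
The inequality is strict unless $H=\Phi$. ∎

**Proof of Theorem 4.** Condition on one random partition. By (9), $\log s_j=O_p(N^{-1/2})$. Append the $\log s_j$ to the parameter vector, with true value zero, and multiply $\tilde\sigma_t$ by $s_j$ on the $j$th new group.

For each fixed parameter value the new scales are predictable. Expansion (9) still holds, with the group indicators appended to $z_t$, and so does the Lipschitz bound in Lemma 4. Lemmas 2–5 therefore apply, with weights defined by the new groups. Each new group has sum of squares exactly $n_j$. Hence (4) holds for the resampled statistic, with the same $x_i$ and the new labels.

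The $B+1$ arrangements of labels are independent, uniform, and independent of the order statistics. By (13), the $B+1$ statistics divided by $v_N$ converge jointly to independent $\chi^2(k-1)$ variables. This gives the limit of $\hat p$ under $H_0$.

In the setting of Theorem 3(ii), each random group has $s_j\xrightarrow{p}1$ and limiting empirical distribution $H$. The truncation argument above gives $\mathcal L_N^*=o_p(N^2)$. If $H\ne\Phi$, then $\mathcal L_N/N^2$ has a positive limit, so $\hat p\xrightarrow{p}1/(B+1)$. ∎
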